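# Prediction intervals for individual effects of continuous treatments: sharp identification and optimal length

Claude

*Autonomous unpublished manuscript*

## Abstract

Dosing decisions depend on how an individual's outcome changes between two doses. The standard conformal interval for this effect is a difference of two outcome intervals. It stays as wide as the outcome noise even when all patients respond identically. We show that a continuous treatment removes this barrier when individual response curves are close to polynomial or are concave, although each patient is observed at only one dose. We make three contributions. (1) For polynomial curves, we determine the exact range of the correlation between two potential outcomes, in closed form from the complex zeros of the observable variance function. (2) For Hölder-smooth curves, we construct intervals with finite-sample coverage, without moment assumptions and with an estimated propensity score. Matching lower bounds show that their length is optimal up to constants. For homogeneous effects, curves of degree $p$ and a known propensity, it is of order $n^{-1/(4p)}$. (3) For concave curves, we obtain valid intervals of optimal order without any smoothness constant.

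## 1 Introduction

Causal machine learning is increasingly used to choose dosages, and such choices require a measure of uncertainty. Schröder et al. [1] proposed conformal prediction (CP) for continuous treatments when the propensity score is known only up to a factor $M$. They reach the individual treatment effect (ITE) by subtracting two potential-outcome intervals of level $1-\alpha/2$, and they leave tightness open. We ask how short a valid interval for the individual effect can be.

*Motivating example:* A physician considers raising the dose of an antihypertensive. Suppose that blood pressure varies between comparable patients with standard deviation 15 mmHg, and that the increase lowers it by 5 mmHg in everyone. With Gaussian variation and unlimited data, the subtracted 95% interval is about $-5\pm67$ mmHg. It cannot show that the patient will benefit, although every patient does.

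With two treatment arms, a width of this order is unavoidable. A continuum of doses provides a continuum of marginal distributions, and regular curves cannot connect these marginals arbitrarily. Using this information raises three difficulties. **Challenge (a):** The dependence between potential outcomes is never observed, and it is not identified even for quadratic curves. **Challenge (b):** The information lies in moments of the outcome, which have no distribution-free confidence bounds. **Challenge (c):** Passing from moments to effects is unstable, so sampling error, propensity error and model error are all amplified.

**Our contributions:** (1) We solve the identification problem for the cross-world correlation, for every polynomial degree (Theorem 4.1). (2) For smooth curves, we give a convex program that returns a finite-sample valid ITE interval, and we prove matching lower bounds (Theorems 4.3 and 4.4). For homogeneous effects, outcome noise $\sigma$, dose difference $\Delta$ and Hölder constant $L\le\sigma$, the optimal length is of order

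$$\Delta\,\sigma\,\big\{n^{-1/2}+(M-1)+L/\sigma\big\}^{1/(2p)}.$$

(3) We prove the corresponding result under concavity alone (Theorem 4.5).

## 2 Related Work

**Conformal prediction for causal quantities:** Lei and Candès [2] and Alaa et al. [3] construct ITE intervals for binary treatments. For continuous treatments, [1] and [4] calibrate potential outcomes. We adopt the bounded propensity error of [1] but use none of its theorems.

**Limits of ITE prediction:** Zhang and Richardson [5] study what two marginals imply for the ITE. Tao et al. [6] show that ignorability and overlap alone force infinite expected length. They obtain informative intervals by assuming conditional independence of the potential outcomes. Bodik et al. [7] obtain them by specifying the cross-world correlation, or by bounding it with auxiliary covariates. We bound this correlation from the way the outcome distribution varies with the dose.

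**Restrictions on individual curves:** Linear curves form the classical random-coefficient model [8]. The closest result to Theorem 4.1 is due to Hermann and Holzmann [9], who show that three dose levels identify the slope variance and two do not. Identification fails with quadratic terms [10]. Partially identified covariances have been described by semidefinite constraints [9, 11]. Manski [12] introduced concave response as an identifying restriction. Kim [13] uses it to bound effect distributions when a pre-treatment outcome is also observed.

**Mathematical tools:** Our factorization is a vector form of the Fejér–Riesz factorization, with a division step modeled on quaternion polynomials [14]. The upper bound on the angle is related to Bernstein's majorant inequality [15], and the inequalities for spherical polygons are classical [16]. Describing optimal length by a modulus of continuity follows Donoho [17].

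**Research gap:** We know of no earlier closed form for the identified set beyond linear curves. Nor do we know of finite-sample ITE intervals of optimal length under smoothness or concavity of individual curves.

## 3 Problem formulation

**Notation:** Doses lie in $[0,1]$, and $\|f\|_\infty$ is the supremum over this interval. We fix $a_0<a_1$ and write $\Delta=a_1-a_0$ and $Df=f(a_1)-f(a_0)$. Polynomials of degree at most $p$ form $\mathcal P_p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Setting:** A patient has covariates $X$, a dose $A$ with conditional density $\pi(a\mid x)$, and a curve of potential outcomes $Y(\cdot)$. We observe $2n$ independent copies of $(X,A,Y(A))$. An outcome model $\phi$ and a propensity estimate $\hat\pi$ are fitted on separate data and held fixed. The residual curve is $R(a)=Y(a)-\phi(X,a)$, and $R_i$ is the observed residual of patient $i$.

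**Assumption 1.** *We have $A\perp Y(\cdot)\mid X$. For known $\eta\in(0,1]$ and $M\in[1,2]$, we have $\eta\le\hat\pi\le1/\eta$ and $\hat\pi/\pi\in[1/M,M]$.*

**Our objective:** Let $\tau=DY$ be the effect for a new patient, and fix $\alpha\in(0,1/2]$. A possibly randomized set $C(X)$ is *valid* for a class of laws if $\mathbb P(\tau\in C(X))\ge1-\alpha$ under every law in the class. We seek valid sets of small expected length. Ours take the form

$$C(x)=[D\phi(x,\cdot)-\hat w,\ D\phi(x,\cdot)+\hat w].\tag{1}$$

**Why does standard calibration not apply?** Interval (1) covers exactly when $|DR|\le\hat w$. This score is missing for every calibration patient, so no reweighting of observed scores recovers its distribution.

## 4 Prediction intervals for individual effects of continuous treatments

**Scenarios:** We study two classes of laws, both subject to Assumption 1.

1. **Smooth curves.** For a known integer $p\ge1$, exponent $\beta\in(p,p+1]$ and $L\ge0$, almost surely $|R^{(p)}(a)-R^{(p)}(a')|\le L|a-a'|^{\beta-p}$ for all $a,a'$. The case $L=0$ gives polynomials with arbitrary random coefficients.
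2. **Concave curves.** Almost surely, $R$ is concave. This holds if $Y(\cdot)$ is concave and $\phi(x,\cdot)$ is affine.

Neither class restricts the covariate distribution or the tails of the outcome.

**High-level outline:** We first determine what an exactly known variance function reveals. We then quantify the stability of this information and build valid intervals from it. The first half of the sample sets a truncation level through $R_{\max}=\max_{i\le n}|R_i|$. The second half supplies weighted moments, and $\hat{\mathbb E}$ denotes its sample mean.

### 4.1 What the variance function reveals

Let $Y(\cdot)$ be a random polynomial of degree at most $p$ with square-integrable coefficients. This subsection may be read conditionally on $X=x$. The variance $v(a)=\operatorname{Var}Y(a)$ is identified. It is a polynomial that is nonnegative on $\mathbb R$. Assume $v(a_0)v(a_1)>0$ and write

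$$v(a)=c\prod_{k=1}^m|a-z_k|^2,\qquad \operatorname{Im}z_k\ge0,\quad m\le p.$$

Let $\theta_k\in[0,\pi]$ be the angle at $z_k$ in the possibly degenerate triangle with vertices $a_0,z_k,a_1$. For $I\subseteq\{1,\dots,m\}$, put $\ell_I=\sum_{k\in I}(\pi-\theta_k)+\sum_{k\notin I}\theta_k$. Define

$$\theta^+=\min\Big\{\pi,\ \min_{|I|\text{ even}}\ell_I\Big\},\qquad \theta^-=\max\Big\{0,\ \pi-\min_{|I|\text{ odd}}\ell_I\Big\},$$

where an empty minimum is $+\infty$.

**Theorem 4.1 (Sharp bounds on the cross-world correlation).** *We have*

$$\cos\theta^+\le\operatorname{Corr}\big(Y(a_0),Y(a_1)\big)\le\cos\theta^-.$$

*Every value in this interval is attained by a Gaussian random polynomial of degree at most $p$ with the same mean and variance functions. Equivalently, the possible standard deviations of $\tau$ form the interval $[s^-(v),s^+(v)]$, where*

$$s^\pm(v)^2=v(a_0)+v(a_1)-2\sqrt{v(a_0)v(a_1)}\,\cos\theta^\pm .$$

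*Proof.* See Supplement A.1. We view the centered curve as a curve in a Hilbert space and split off one linear factor for each $z_k$. Between the two doses, this factor turns every vector by exactly $\theta_k$. ∎

For Gaussian marginals, these bounds are therefore sharp given the entire distribution of the data. If $\sum_k\theta_k\le\pi$, the formulas reduce to

$$\theta^+=\sum_k\theta_k,\qquad \theta^-=\Big(2\max_k\theta_k-\sum_k\theta_k\Big)_+ .$$

We next allow error in $v$ (→ Challenge (c)). For $v\in\mathcal P_{2p}$ nonnegative on $\mathbb R$, define

$$\omega(v,t)=\max\big\{|Dr|:\ r\text{ a vector polynomial of degree}\le p,\ \big\||r|^2-v\big\|_\infty\le t\big\}.$$

The coefficients of $r$ span at most $p+1$ dimensions, so the maximum is attained in $\mathbb R^{p+1}$. Theorem 4.1 gives $\omega(v,0)=s^+(v)$. If $v(a_0)v(a_1)=0$, this holds with $s^+(v)^2=v(a_0)+v(a_1)$.

**Lemma 4.2.** *(i) The function $t\mapsto\omega(v,t)^2$ is nondecreasing and concave, and $\omega(v,t)\ge\Delta\sqrt t$.*

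*(ii) If $\|v\|_\infty\le\sigma^2$ and $t\le\sigma^2$, then $\omega(v,t)\le s^+(v)+C_p\Delta\sigma(t/\sigma^2)^{1/(2p)}$.*

*(iii) If $v\equiv\sigma^2$ and $t\le\sigma^2$, then $\omega(v,t)\ge c_p\Delta\sigma(t/\sigma^2)^{1/(2p)}$.*

*Proof.* See Supplement A.2. ∎

By (i), $\omega$ is itself concave in $t$, and $\omega(v,Ct)\le\sqrt C\,\omega(v,t)$ for $C\ge1$.

### 4.2 Scenario 1: Smooth curves

Choose an integer $K\ge1$ and $\alpha_0\in(0,\alpha)$. Set $\gamma=\alpha_0/(10pK^2)$, $\Lambda=4p^2M$ and

$$\varrho=\frac1\eta\Big(\frac{1+\Lambda}{\sqrt{\gamma n}}+M-1\Big).\tag{2}$$

Let $B=2R_{\max}+2L$ and $T=\min(|R(A)|,B)$. For $1\le k\le K$ and $0\le j\le2kp$, compute

$$\hat m_{kj}=\hat{\mathbb E}\Big[\frac{A^jT^{2k}}{\hat\pi(A\mid X)}\Big],\qquad S_k=\Big(2\hat{\mathbb E}T^{4k}+\frac{B^{4k}}{\gamma n}\Big)^{1/(4k)},$$

$$d_k=\varrho S_k^{2k}+\frac{2kML}{\eta}(S_k+L)^{2k-1}.$$

Then solve the finite-dimensional convex program

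$$H_k=\max_{f\in\mathcal P_p,\ u\in\mathcal P_{2kp}}Df\quad\text{s.t.}\quad f^{2k}\le u\text{ on }\mathbb R,\quad\Big|\int_0^1a^ju(a)\,da-\hat m_{kj}\Big|\le d_k\ \text{ for all }j.\tag{3}$$

Set $H_k=0$ if the program is infeasible. The first constraint is imposed on the whole real line, including doses that are never given. Our half-width is

$$\hat w=L\Delta+\min_{k\le K}(\alpha-\alpha_0)^{-1/(2k)}H_k$$

if $n\ge n_0:=16p^2/(\eta\gamma\alpha_0)$, and $\hat w=\infty$ otherwise.

**Theorem 4.3 (Intervals for smooth curves).** *(i) Interval (1) is valid for Scenario 1, for every $n$.*

*(ii) Suppose also that $\|R(a)\|_4\le\sigma$ for all $a$, $L\le\sigma$ and $n\ge n_0$. Put*

$$\delta=n^{-1/2}+(M-1)+L/\sigma .$$

*There is a nonnegative $v\in\mathcal P_{2p}$ with $\|v-\mathbb ER(\cdot)^2\|_\infty\le3\sigma L$. For every such $v$,*

$$\mathbb E\hat w\le C\,\omega(v,\sigma^2\delta)\le C'\big\{s^+(v)+\Delta\sigma\delta^{1/(2p)}\big\},$$

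*with constants depending only on $p,K,\alpha,\alpha_0,\eta$.*

*(iii) If $L=0$, $M=1$ and $R(a)\sim N(0,v(a))$ for every $a$, then, as $n\to\infty$,*

$$\hat w\le\min_{k\le K}\Big(\frac{(2k-1)!!}{\alpha-\alpha_0}\Big)^{1/(2k)}s^+(v)+o_{\mathbb P}(1).$$

*Proof.* See Supplement A.3. A polynomial that is large somewhere is large on a fixed fraction of the doses. Hence $R_{\max}$ controls the entire curve of all but $O(1/n)$ of the population. The remaining curves are bounded, so their moments can be estimated (→ Challenge (b)). ∎

For the converse, we use the following *benchmark laws*. The covariate $X$ is uniform on $[0,1]$, $\pi=\hat\pi\equiv1$, and $R(a)=\langle Z,r(a)\rangle$ for a vector polynomial $r$ of degree at most $p$. The vector $Z\in\mathbb R^{p+1}$ is independent of $X$ and has identity covariance. It is either Gaussian or multivariate Student with $\nu>4$ degrees of freedom. We require $\|R(a)\|_4\le\sigma$ and $v(a)=|r(a)|^2\ge c_0\sigma^2$ on $[0,1]$, for some $c_0>0$.

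**Theorem 4.4 (Lower bounds).** *Let $L\le\sigma$, and let $C$ be any procedure that is valid for Scenario 1. At every Student benchmark law,*

$$\mathbb E\operatorname{Leb}C(X)\ge c\,\omega(v,\sigma^2\delta),$$

*where $c>0$ depends only on $p,c_0,\nu$. At every Gaussian benchmark law, the same holds with $M-1$ omitted from $\delta$. In the Gaussian case we also have, for every $n$,*

$$\mathbb E\operatorname{Leb}C(X)\ge2\Phi^{-1}(1-\alpha/2)\,s^+(v).$$

*Proof.* See Supplement A.4. ∎

Thus one procedure is optimal up to constants at each Student benchmark law, and at each Gaussian one when $M=1$. For constant $v$, Lemma 4.2 turns this into the rate $\Delta\sigma\delta^{1/(2p)}$ stated in the introduction.

In the Gaussian polynomial case with known propensity, the asymptotic loss is small. For $\alpha=0.05$, $\alpha_0=0.001$ and $K=3$, the limiting length is at most $1.33$ times the lower bound. With $\alpha_0=\alpha/2$ and $K=\lceil\log(1/\alpha)\rceil$, this factor tends to one as $\alpha\to0$, by Stirling's formula.

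### 4.3 Scenario 2: Concave curves

Scenario 1 requires a value for $L$. Under concavity, individual curvatures cannot cancel on average, so the data themselves bound the departure from linearity.

Let $a_0,a_1\in[1/3,2/3]$ and $U=[1/6,5/6]$. Let $\chi(a)=(a-1/6)^2(5/6-a)^2$ on $U$ and $\chi=0$ elsewhere, and put $c_\chi=\int_{1/6}^{1/3}\chi$. In this subsection, define $\varrho$ by (2) with $\gamma=\alpha/6$ and $\Lambda=24M$. Put $\alpha'=\alpha\eta/(4\Lambda)$, and set $\hat w=\infty$ if $n<1/\alpha'$.

Otherwise, let $b$ be three times the $\lceil(1-\alpha')(n+1)\rceil$-th smallest of $|R_1|,\dots,|R_n|$, and let $B=3R_{\max}$. Define

$$\psi(y)=\begin{cases}-2by,&y<-b,\\ (b-y)^2/2,&|y|\le b,\\ 0,&y>b,\end{cases}\qquad T=\psi\big(\max(R(A),-B)\big).$$

The half-width is $\hat w=2\Delta\{\hat G_+/(\alpha c_\chi)\}^{1/2}$, where

$$\hat G=\hat{\mathbb E}\Big[\frac{\chi''(A)\,T}{\hat\pi(A\mid X)}\Big]+\varrho S,\qquad S^2=2\hat{\mathbb E}T^2+\frac{(2bB)^2}{\gamma n}.$$

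**Theorem 4.5 (Intervals for concave curves).** *(i) Interval (1) is valid for Scenario 2, for every $n$.*

*(ii) Suppose that $\|R(a)\|_2\le\sigma$ for all $a$ and $n\ge1/\alpha'$. Let $h^2=\mathbb E\int_UR'(a)^2da$, and let $\kappa$ be the decrease in the slope of $\mathbb ER(\cdot)$ across $U$. Then*

$$\mathbb E\hat w\le C_{\alpha,\eta}\,\Delta\Big\{h+\sqrt{\sigma\kappa}+\sigma n^{-1/4}+\sigma\sqrt{M-1}\Big\}.\tag{4}$$

*(iii) Let $0\le h,\kappa\le\sigma$ and $R(a)=\sigma Z_1+hZ_2a-\kappa a^2$, with $(X,A,Z)$ as in a Student benchmark law. Every procedure valid for Scenario 2 has expected length at least a constant times the right side of (4), and ours attains this order.*

*Proof.* See Supplement A.5. ∎

The first term in (4) is the true heterogeneity left by $\phi$. The procedure does not need to know $h$, $\kappa$ or $\sigma$.

## 5 Examples

**Gain over two arms:** Let $a_0=0$, $a_1=1$ and $v(a)=(1+a^2/100)(1+a^2/400)$, with Gaussian marginals. A two-arm trial places the standard deviation of $\tau$ in $[0.006,\,2.006]$. For polynomial curves, the zeros $10i$ and $20i$ give $[0.050,\,0.150]$. The upper bound falls by a factor of 13, and the lower bound rules out rank preservation.

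**Enough dose levels are needed:** Suppose that only $2p$ doses $b_1,\dots,b_{2p}$ are used. For small $t>0$, the polynomial $u=1+t\prod_j(a-b_j)$ is positive on $\mathbb R$ and equals one at these doses. Theorem 4.1 gives $s^+(u)>0$. With Gaussian outcomes, valid intervals therefore cannot shrink to zero even if effects are homogeneous. With $2p+1$ levels, $v$ is identified.

**Short intervals need a tail condition:** Let $W_0,W_1$ be independent standard Cauchy variables. The curves $W_0$ and $(1-a)W_0+aW_1$ have the same marginals on $[0,1]$, but only the first has zero effect. Our coverage guarantees still apply to both.

## 6 Discussion

**Limitations:** Smoothness and concavity of individual curves are cross-world assumptions that data cannot fully verify. They allow arbitrary patient-level noise shared across doses, but not noise drawn independently at each dose. Coverage is marginal, and $M$ must be supplied. Optimality is proved at the benchmark laws; other marginals, such as discrete ones, may reveal more than their variances. Our finite-sample constants are large, and we report no experiments.

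**Considerations for practical application:** The rate deteriorates quickly with $p$, and Theorem 4.4 shows that this is intrinsic. A dose scale on which curves are nearly linear or concave is therefore valuable. So is randomization, since a propensity error $M-1$ costs $(M-1)^{1/(2p)}$ in length.

**Conclusion:** Continuous treatments carry information about individual effects that two-arm comparisons lack. We have determined what the variance function reveals for polynomial curves, and constructed finite-sample valid intervals of optimal order for smooth and for concave curves.

## References

[1] M. Schröder, D. Frauen, J. Schweisthal, K. Hess, V. Melnychuk, S. Feuerriegel. Conformal prediction for causal effects of continuous treatments. NeurIPS, 2025.

[2] L. Lei, E. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.

[3] A. Alaa, Z. Ahmad, M. van der Laan. Conformal meta-learners for predictive inference of individual treatment effects. NeurIPS, 2023.

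[4] J. Verhaeghe, J. Jonkers, S. Van Hoecke. Conformal prediction for dose-response models with continuous treatments. arXiv:2409.20412.

[5] Z. Zhang, T. Richardson. Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

[6] C. Tao, Z. Zhou, Y. Yang. Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.

[7] J. Bodik, Y. Huang, B. Yu. Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.

[8] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 1992.

[9] P. Hermann, H. Holzmann. Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.

[10] M. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.*, 2018.

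[11] I. Botosaru, J. Powell. Moments of random coefficients in short panels. arXiv:2608.31085.

[12] C. Manski. Monotone treatment response. *Econometrica*, 1997.

[13] J. H. Kim. Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885.

[14] G. Hegedüs, J. Schicho, H.-P. Schröcker. Factorization of rational curves in the Study quadric. *Mech. Mach. Theory*, 2013.

[15] Q. I. Rahman, G. Schmeisser. *Analytic Theory of Polynomials*. Oxford, 2002.

[16] I. Biswas. A criterion for the existence of a parabolic stable bundle of rank two over the projective line. *Int. J. Math.*, 1998.

[17] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

## A Proofs

We use two classical facts [15].

- *A. A. Markov's inequality:* $\|f'\|_\infty\le2p^2\|f\|_\infty$ for $f\in\mathcal P_p$.
- *Ostrowski's theorem:* If two monic polynomials of degree $N$ have coefficients bounded by $C$ and differing by at most $t$, their zeros can be paired at distance at most $C'(N,C)\,t^{1/N}$.

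### A.1 Proof of Theorem 4.1

Embed the span of the centered coefficients of $Y$ isometrically in $\mathbb R^N$, with $N$ even. This gives a vector polynomial $r$ with $|r|^2=v$. The correlation is the cosine of the angle $\theta$ between $r(a_0)$ and $r(a_1)$. Conversely, any such $r$ yields the Gaussian curve $\mathbb EY(a)+\langle Z,r(a)\rangle$. It remains to find the possible angles.

Call an orthogonal matrix $J$ with $J^2=-1$ a *complex structure*. For $z=x+iy$ and $\Gamma=x+yJ$, we have $|(a-\Gamma)w|=|a-z||w|$ for all real $a$ and vectors $w$.

**Lemma A.1.** *If $|r(a)|^2=c\prod_{k=1}^m|a-z_k|^2$ with $c>0$ and $z_k=x_k+iy_k$, there are complex structures $J_k$ and a vector $w$ such that*

$$r(a)=(a-\Gamma_1)\cdots(a-\Gamma_m)w,\qquad\Gamma_k=x_k+y_kJ_k,\quad|w|^2=c.$$

*Proof.* The degree of $r$ is $m$, so the case $m=0$ is clear. Otherwise write $r(z_1)=g+ig'$ with real vectors $g,g'$. The squares of its coordinates sum to $v(z_1)=0$. Hence $g\perp g'$ and $|g|=|g'|$. Since $N$ is even, some complex structure satisfies $J_1g'=-g$.

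Left division of $r(a)=\sum_ja^jr_j$ gives

$$r(a)=(a-\Gamma_1)\tilde r(a)+\sum_j\Gamma_1^jr_j.$$

The remainder equals $g+J_1g'=0$. Thus $|\tilde r|^2=v/|a-z_1|^2$, and induction applies. ∎

**Necessity.** The matrix $O_k(a)=(a-\Gamma_k)/|a-z_k|$ is orthogonal at $a_0$ and $a_1$. For every unit vector $e$,

$$\langle O_k(a_0)e,O_k(a_1)e\rangle=\frac{(a_0-x_k)(a_1-x_k)+y_k^2}{|a_0-z_k|\,|a_1-z_k|}=\cos\theta_k.$$

Put

$$w_k=O_1(a_1)\cdots O_k(a_1)\,O_{k+1}(a_0)\cdots O_m(a_0)\,w/|w|.$$

Then $w_0$ and $w_m$ are the directions of $r(a_0)$ and $r(a_1)$, and the angle between $w_{k-1}$ and $w_k$ is $\theta_k$.

Given $I$, multiply $w_k$ by $(-1)^{|I\cap\{1,\dots,k\}|}$. The resulting chain on the sphere has length $\ell_I$ and joins $w_0$ to $(-1)^{|I|}w_m$. The triangle inequality gives $\theta\le\ell_I$ for even $|I|$ and $\pi-\theta\le\ell_I$ for odd $|I|$. Hence $\theta\in[\theta^-,\theta^+]$.

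**Sufficiency.** If $r$ and $\tilde r$ both have squared norm $v$, so does $(\sqrt\mu\,r,\sqrt{1-\mu}\,\tilde r)$ for $\mu\in[0,1]$. The attainable cosines therefore form an interval, and it suffices to attain the endpoints. We use induction on $m$, the case $m=0$ being clear. Let $e_m$ and $o_m$ be the minima of $\ell_I$ over even and odd sets.

The planar curve

$$\sqrt c\prod_{k\notin I}(a-z_k)\prod_{k\in I}(a-\bar z_k)\in\mathbb C$$

has $\cos\theta=(-1)^{|I|}\cos\ell_I$. This attains $\theta^+$ when $e_m\le\pi$, and $\theta^-$ when $o_m\le\pi$.

For the remaining cases, take a curve for the first $m-1$ zeros with angle $\vartheta$. Choose $J_m$ to preserve a plane containing its two endpoint vectors, and multiply the curve by $a-\Gamma_m$. The choices $\pm J_m$ give the two cosines $\cos(\vartheta\pm\theta_m)$. Also,

$$e_m=\min(e_{m-1}+\theta_m,\ o_{m-1}+\pi-\theta_m),\qquad o_m=\min(o_{m-1}+\theta_m,\ e_{m-1}+\pi-\theta_m).$$

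If $e_m>\pi$, then $\pi-o_{m-1}<\pi-\theta_m<e_{m-1}$. By induction $\vartheta=\pi-\theta_m$ is attainable, which gives $\theta=\pi=\theta^+$. If $o_m>\pi$, then $\pi-o_{m-1}<\theta_m<e_{m-1}$. So $\vartheta=\theta_m$ is attainable, which gives $\theta=0=\theta^-$. ∎

### A.2 Proof of Lemma 4.2

(i) Monotonicity is clear, and concavity follows from the direct sums used above. For the lower bound, append the coordinate $\sqrt t\,a$ to a curve with squared norm $v$.

(ii) Let $r$ be feasible, $u=|r|^2$ and $V=\|v\|_\infty$. If $V\le2t$, Markov's polynomial inequality gives $|Dr|\le2p^2\Delta\sqrt{3t}$, which suffices. Otherwise we may rescale so that $V=1$ and $t<1/2$, because $\sqrt V(t/V)^{1/(2p)}$ is nondecreasing in $V$.

Choose $b\in[0,1]$ with $v(b)=1$, and put

$$r^*(x)=x^pr(b+1/x),\qquad v^*(x)=x^{2p}v(b+1/x).$$

The polynomials $v^*$ and $|r^*|^2/u(b)$ are monic of degree $2p$. Their coefficients are bounded and differ by $O(t)$. By Ostrowski's theorem, their zeros can be paired at distance $O(t^{1/(2p)})$.

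Reflect all zeros into the closed upper half-plane, which does not increase distances. Each list now consists of two copies of $p$ points, so the pairing defines a 2-regular bipartite multigraph. It has a perfect matching, which pairs the $p$ points themselves at distance $O(t^{1/(2p)})$.

Factor $r^*$ by Lemma A.1. Replace each zero by its partner, keep each $J_k$, and replace $w$ by $w/|w|$, where $|w|^2=u(b)=1+O(t)$. The new curve has squared norm $v^*$, and its coefficients have changed by $O(t^{1/(2p)})$. Undoing the substitution gives $\tilde r$ with $|\tilde r|^2=v$ and $\|r'-\tilde r'\|_\infty\le C_pt^{1/(2p)}$. Hence $|Dr|\le s^+(v)+C_p\Delta t^{1/(2p)}$.

(iii) Take $\sigma=1$ and $\zeta_k=e^{i\pi(2k-1)/(2p)}$. The Butterworth polynomial $g(a)=\prod_{k=1}^p(1-a/\zeta_k)$ satisfies $|g(a)|^2=1+a^{2p}$ on $\mathbb R$ and $\operatorname{Im}g'(0)>0$. So $r(a)=g(t^{1/(2p)}a)$ is feasible, and $|Dr|\ge c_p\Delta t^{1/(2p)}$ for $t$ below a constant depending on $p$. Monotonicity covers the remaining $t\le1$. ∎

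### A.3 Proof of Theorem 4.3

**Lemma A.2.** *Let $F\ge0$ be a function determined by the first half of the sample, let $V=F(R(A))$, and let $|g|\le1$. Put*

$$\mathrm{err}=\hat{\mathbb E}\big[g(A)V/\hat\pi(A\mid X)\big]-\int_0^1g(a)\,\mathbb EF(R(a))\,da.$$

*Expectations here and in (i)–(ii) are conditional on the first half.*

*(i) We have $\mathbb E|\mathrm{err}|\le\eta^{-1}(n^{-1/2}+M-1)\|V\|_2$. With probability at least $1-\gamma$, $|\mathrm{err}|\le\eta^{-1}\{(\gamma n)^{-1/2}+M-1\}\|V\|_2$.*

*(ii) If $V\le\bar V$, then $\|V\|_2^2\le2\hat{\mathbb E}V^2+\bar V^2/(\gamma n)$ with probability at least $1-\gamma$.*

*(iii) The variable $\epsilon=\mathbb P(|R(A)|>R_{\max}\mid R_{\max})$ has mean at most $1/(n+1)$. Hence $\epsilon\le1/(\gamma n)$ with probability at least $1-\gamma$.*

*Proof.* By Assumption 1, the integral equals $\mathbb E[g(A)V/\pi(A\mid X)]$, and $|1/\pi-1/\hat\pi|\le(M-1)/\eta$. The sample mean has variance at most $\|V\|_2^2/(\eta^2n)$. This gives (i).

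By Chebyshev's inequality, with probability at least $1-\gamma$,

$$\mathbb EV^2\le\hat{\mathbb E}V^2+\sqrt{\bar V^2\,\mathbb EV^2/(\gamma n)}\le\hat{\mathbb E}V^2+\tfrac12\mathbb EV^2+\bar V^2/(2\gamma n).$$

This gives (ii). Part (iii) follows from exchangeability. ∎

Let $Q$ be the Taylor polynomial of degree $p$ of $R$ at zero. Then $\|R-Q\|_\infty\le L$ and $|DR-DQ|\le L\Delta$.

**Coverage guarantee.** Assume $n\ge n_0$. Apply Lemma A.2 with $V=T^{2k}$ and $g(a)=a^j$, for all $k$ and $j$. This involves $1+2K+pK(K+1)\le5pK^2$ events, so all hold with probability at least $1-\alpha_0/2$. Fix such a sample. Probabilities and expectations below refer to the new patient.

Suppose $\|Q\|_\infty>B$. By Markov's polynomial inequality, $|Q|>B/2$ on an interval of length $1/(4p^2)$. There, $|R|>R_{\max}$. Since $\pi\ge\eta/M$,

$$\mathbb P(\|Q\|_\infty>B)\le\frac{\Lambda\epsilon}{\eta}\le\frac{\Lambda}{\eta\gamma n}\le\frac{\alpha_0}2.\tag{5}$$

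Let $\tilde Q=Q\,\mathbf 1\{\|Q\|_\infty\le B\}$ and $u_k(a)=\mathbb E\tilde Q(a)^{2k}$, so that $u_k\in\mathcal P_{2kp}$. Writing $T(a)=\min(|R(a)|,B)$, we have on $[0,1]$

$$|u_k(a)-\mathbb ET(a)^{2k}|\le B^{2k}\,\mathbb P(\|Q\|_\infty>B)+2kL\,\mathbb E(T(a)+L)^{2k-1}.$$

Since $B^{2k}\le\sqrt{\gamma n}\,S_k^{2k}$, the first term is at most $\Lambda S_k^{2k}/(\eta\sqrt{\gamma n})$. Since $\|T\|_{4k}\le S_k$, the second integrates to at most $2kML(S_k+L)^{2k-1}/\eta$. Adding the bound of Lemma A.2(i) shows that $u_k$ satisfies the moment constraints in (3).

Choose $\xi$ with $\|\xi\|_{2k/(2k-1)}=1$ and $\mathbb E[\xi D\tilde Q]=\|D\tilde Q\|_{2k}$. By Hölder's inequality, $f(a)=\mathbb E[\xi\tilde Q(a)]$ satisfies $f^{2k}\le u_k$ on all of $\mathbb R$. Thus $\|D\tilde Q\|_{2k}\le H_k$ for every $k$.

The moment bound at the minimizing $k$ gives $\mathbb P(|D\tilde Q|>\hat w-L\Delta)\le\alpha-\alpha_0$. Adding (5) and the failure probability $\alpha_0/2$ proves (i).

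**Expected length.** The polynomial $\mathbb EQ(\cdot)^2$ is within $L(2\sigma+L)\le3\sigma L$ of $\mathbb ER(\cdot)^2$, so a suitable $v$ exists.

Since $\pi\le2/\eta$, we have $\mathbb ER(A)^4\le C\sigma^4$. Consequently $\mathbb EB^4\le Cn\sigma^4$, $\mathbb ES_1^4\le C\sigma^4$ and $\mathbb Ed_1\le C\sigma^2\delta$. By Cauchy–Schwarz and Lemma A.2(iii), truncation changes the integrated second moment in expectation by at most

$$(2/\eta)\,\mathbb E\big[R(A)^2\mathbf 1\{|R(A)|>R_{\max}\}\big]\le C\sigma^2n^{-1/2}.$$

With Lemma A.2(i), this gives $\mathbb E|\hat m_{1j}-\int_0^1 a^jv|\le C\sigma^2\delta$.

All norms on $\mathcal P_{2p}$ are equivalent. Hence every pair $(f,u)$ feasible for $k=1$ satisfies

$$\|u-v\|_\infty\le\hat t:=C\Big(d_1+\max_j\Big|\hat m_{1j}-\int_0^1 a^jv\Big|\Big),\qquad\mathbb E\hat t\le C\sigma^2\delta.$$

The nonnegative polynomial $u-f^2$ is a sum of two squares $f_1^2+f_2^2$. Taking $r=(f,f_1,f_2)$ shows that $H_1\le\omega(v,\hat t)$. Jensen's inequality and Lemma 4.2(i) give $\mathbb EH_1\le C\omega(v,\sigma^2\delta)$. Finally, $L\Delta\le\Delta\sigma\sqrt\delta\le\omega(v,\sigma^2\delta)$. The second inequality in (ii) is Lemma 4.2(ii) with $2\sigma$ in place of $\sigma$.

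**Gaussian limit.** Put $c_k=(2k-1)!!$. All moments are finite, so the same arguments give $d_k\to0$ and $\hat m_{kj}\to c_k\int_0^1 a^jv^k$ in probability. Along any sequence on which these limits hold, feasible pairs are bounded. Each limit point has $u=c_kv^k$, and hence $f^2\le c_k^{1/k}v$ on $\mathbb R$. The sum-of-squares argument gives $Df\le c_k^{1/(2k)}s^+(v)$, which proves (iii). ∎

### A.4 Proof of Theorem 4.4

**Exact Gaussian bound.** Choose $\tilde r$ with $|\tilde r|^2=v$ and $|D\tilde r|=s^+(v)$, which we may assume positive. The curve $\langle Z,\tilde r\rangle$ produces the same observed law. Its residual effect is $N(0,s^+(v)^2)$, independent of the data and of $X$. A set of measure $l$ therefore covers with probability at most $2\Phi(l/(2s^+(v)))-1$. This is concave in $l\ge0$, and Jensen's inequality proves the bound.

**Reduction.** Suppose that coverage is at least $1-\alpha$ under an alternative law with these properties:

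- The joint law of the data and the new $X$ is within total variation $1/8$ of the benchmark.
- The new $DR$ is independent of them, and $\mathbb P(DR\in E)\le1/8+C\operatorname{Leb}(E)/s$ for all measurable $E$.

Then, with expectation under the benchmark,

$$\tfrac12\le1-\alpha\le\tfrac14+\mathbb E\min\{1,\ C\operatorname{Leb}C(X)/s\}.$$

So the expected length is at least $s/(4C)$.

Let $\delta_*=\max(n^{-1/2},L/\sigma,M-1)$, omitting $M-1$ in the Gaussian case. For a small constant $\varepsilon$, choose $\tilde r$ in $\mathbb R^{p+1}$ attaining $s=\omega(v,\varepsilon\sigma^2\delta_*)$. By Lemma 4.2(i),

$$s\ge\sqrt{\varepsilon/3}\;\omega(v,\sigma^2\delta),\qquad s\ge\Delta\sigma\sqrt{\varepsilon\delta_*}.\tag{6}$$

Put $\lambda=\sqrt v/|\tilde r|$. We have $v\ge c_0\sigma^2$, and derivatives of polynomials are controlled by their supremum. Hence $\lambda-1$ and its first $p+1$ derivatives are at most $C\varepsilon\delta_*$ in absolute value. We construct an alternative for each possible value of $\delta_*$.

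**Sampling error ($\delta_*=n^{-1/2}$).** Take $R=\langle Z,\tilde r\rangle$. At dose $a$, the two residual laws differ by the scale factor $\lambda(a)$. Gaussian and Student scale families have finite Fisher information. So the squared Hellinger distance per observation is at most $C\varepsilon^2/n$, and the total variation between the samples is at most $C\varepsilon$. The density of $DR$ is at most $C/s$.

**Roughness ($\delta_*=L/\sigma$).** Choose $\rho$ with $\mathbb P(|Z|>\rho)=1/8$. Let

$$R(a)=\begin{cases}\langle Z,\lambda(a)\tilde r(a)\rangle,&|Z|\le\rho,\\ \langle Z,r(a)\rangle,&|Z|>\rho.\end{cases}$$

Since $|\lambda\tilde r|=|r|$, spherical symmetry shows that the observed law is unchanged.

In the first case, $R^{(p+1)}=\langle Z,((\lambda-1)\tilde r)^{(p+1)}\rangle$ is bounded by $C\rho\sigma\varepsilon\delta_*\le L$. So the law belongs to Scenario 1. By (6), for small $\varepsilon$,

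$$|D(\lambda\tilde r)|\ge s-C\Delta\sigma\varepsilon\delta_*\ge s/2.$$

This gives the required bound on $\mathbb P(DR\in E)$.

**Propensity error ($\delta_*=M-1$, Student case).** Draw $A$ uniformly and independently of $Z$. Put $W=\lambda(A)Z$ and $R=\langle W,\tilde r\rangle$, with $X$ independent of both. The observed law is again the benchmark law. The density of $DR=\lambda(A)\langle Z,D\tilde r\rangle$ is at most $C/s$.

Let $q$ be the density of $Z$. The logarithm of $\lambda^{-(p+1)}q(w/\lambda)$ has derivative at most $\nu+p+1$ in absolute value with respect to $\log\lambda$, uniformly in $w$. By Bayes' rule, the density of $A$ given $W$ lies in $[e^{-C\varepsilon\delta_*},e^{C\varepsilon\delta_*}]\subseteq[1/M,M]$.

This law has the hidden confounder $W$. We absorb it into $X$ by a standard device, used also in [6]. Split $[0,1]$ into $N$ equal cells and draw independent copies $W_1,\dots,W_N$. Give patients in cell $j$ the curve $\langle W_j,\tilde r\rangle$, and draw their dose from the law of $A$ given $W=W_j$.

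Every realization belongs to Scenario 1, so coverage holds after averaging over the $W_j$. When all $2n+1$ covariates fall in distinct cells, the averaged experiment coincides with independent sampling from the alternative. The probability of this event tends to one as $N\to\infty$. Hence coverage holds under the alternative.

In each case, the reduction and (6) complete the proof. ∎

### A.5 Proof of Theorem 4.5

**Large curves are visible.** We claim that $\sup_U|R|>3x$, with $x\ge0$, implies $|R|>x$ on an interval of length $1/24$.

If $R(a)<-x$ for some $a\in[1/12,11/12]$, concavity gives $R<-x$ on $[0,a]$ or on $[a,1]$. Otherwise $R\ge-x$ on $[1/12,11/12]$, and $R(a)>3x$ for some $a\in U$. Concavity then gives $R>x$ on $[a,a+1/24]$. Therefore

$$\mathbb P\big(\sup_U|R|>3x\big)\le(\Lambda/\eta)\,\mathbb P(|R(A)|>x).\tag{7}$$

**An identity for each curve.** Put $G=\int_U\chi''(a)\psi(R(a))\,da$. On $U$, the function $\psi'(R)$ is Lipschitz and $R'$ is nonincreasing. Both $\chi$ and $\chi'$ vanish at the endpoints. Integrating by parts twice gives

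$$G=\int_U\chi\,\mathbf 1\{|R|\le b\}\,R'^2\,da+\int_U\chi\,|\psi'(R)|\,(-dR'),\qquad|\psi'|\le2b.\tag{8}$$

Thus $G\ge0$. By monotonicity of $R'$, we have $|R'|\ge|DR|/\Delta$ on $[1/6,1/3]$ or on $[2/3,5/6]$. Hence

$$G\ge c_\chi(DR/\Delta)^2\quad\text{whenever }\sup_U|R|\le b.\tag{9}$$

**Coverage guarantee.** We have $|\chi''|\le1$ and $0\le T\le2bB$. Apply Lemma A.2 with $V=T$ and $g=\chi''$. Its three events hold with probability at least $1-\alpha/2$. For such a sample, (7) gives

$$\mathbb E\big[G\,\mathbf 1\{\sup_U|R|\le B\}\big]\le\int_U\chi''(a)\,\mathbb E\psi\big(\max(R(a),-B)\big)\,da+\frac{2bB\Lambda}{\eta\gamma n}\le\hat G.$$

Since $b\le B$, inequality (9) and $G\ge0$ show that the event $\{|DR|>\hat w,\ \sup_U|R|\le b\}$ has probability at most $\alpha/4$.

By exchangeability, $\mathbb P(|R(A)|>b/3)\le\alpha'$ marginally. So (7) gives $\mathbb P(\sup_U|R|>b)\le\alpha/4$. The three error probabilities sum to $\alpha$, which proves (i).

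**Expected length.** At least $\lfloor\alpha'(n+1)\rfloor\ge\alpha'n/2$ of the first $n$ absolute residuals are at least $b/3$. Hence $\mathbb Eb^2\le C\sigma^2$. Also $\mathbb EB^2\le Cn\sigma^2$ and $T\le2b(b+|R(A)|)$. It follows that $S$, and the conditional $L^2$ norm of $T$ given the first half, both have expectation at most $C\sigma^2$.

The threshold $b$ is independent of the new patient. By Cauchy–Schwarz and Lemma A.2(iii), the expected truncation error is at most

$$C\,\mathbb E\big[b\,|R(A)|\,\mathbf 1\{|R(A)|>R_{\max}\}\big]\le C\sigma^2n^{-1/2}.$$

Lemma A.2(i) now yields $\mathbb E\big|\hat G-\mathbb E[G\mid b]\big|\le C\sigma^2(n^{-1/2}+M-1)$. By (8), $\mathbb E[G\mid b]\le h^2+2b\kappa$. Therefore

$$\mathbb E\hat G_+\le C\big\{h^2+\sigma\kappa+\sigma^2(n^{-1/2}+M-1)\big\},$$

and Jensen's inequality proves (ii).

**Lower bound.** Adding $-\kappa a^2$ to any curve of Scenario 1 with $p=1$, $\beta=2$ and $L=\kappa$ gives a concave curve. After this known shift, a procedure valid for Scenario 2 is therefore valid for that class. Theorem 4.4, with $v=\sigma^2+h^2a^2$, bounds its expected length below by $c\,\omega(v,\sigma^2\delta)$, where $\delta=n^{-1/2}+M-1+\kappa/\sigma$.

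The curve $r=(\sigma,ha)$ gives $\omega\ge h\Delta$, and Lemma 4.2(i) gives $\omega\ge\Delta\sigma\sqrt\delta$. Together these bounds give the order in (4).

At this law, the three parameters in part (ii) are $O(\sigma)$, $O(h+\kappa)$ and $O(\kappa)$. Since $\kappa\le\sqrt{\sigma\kappa}$, our interval attains the same order. ∎
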